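# On sharp thresholds for the P-property and the GUS property in Gaussian second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao and Chen proposed a matrix test for the P-property in second-order cone linear complementarity problems, and used it to certify the globally uniquely solvable (GUS) property of symmetric or monotone matrices. We determine how far this approach extends for large Gaussian matrices. Let $M=\mu I+X$, where $X$ is an $n\times n$ Gaussian matrix whose off-diagonal entries have variance $1/n$ and correlation $\tau\in(-1,1)$ with their transposed entries. Let the cone be a product of a fixed number of second-order cones of dimensions proportional to $n$. As $n\to\infty$, the P-property, the GUS property and monotonicity have three distinct, explicit thresholds in $\mu$, which do not depend on the number of cones. For independent entries they are $1$, about $1.278$, and $\sqrt2$. For a single cone, we show that the test is in fact stronger than the P-property, and that its threshold is still strictly below the GUS threshold. We also treat the absolute value equation $Ax-|x|=d$ over the same cones when $A^{-1}$ has independent, identically distributed centered Gaussian entries. Unique solvability for all $d$ sets in when the limiting smallest singular value of $A$ passes an explicit constant, about $0.813$.

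*MSC:* 90C33; 60B20; 15B52

*Keywords:* Second-order cone linear complementarity problem; P-property; Globally uniquely solvable property; Random matrices; Absolute value equations

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$, where $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|x_2\|\le x_1\}$. For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem SOCLCP$(M,q)$ asks for an $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad \langle x,Mx+q\rangle=0. \tag{1}$$

The matrix $M$ has the GUS property if (1) has exactly one solution for every $q$.

Over the nonnegative orthant, the GUS matrices are the P-matrices [3]. Gowda, Sznajder and Tao [7] extended the P-property to symmetric cones. They proved that it is necessary for the GUS property, and sufficient when $M$ is symmetric or monotone. For one second-order cone, Yang and Yuan [14] characterized the GUS property by eigenvalue conditions and by inequalities for $M$ and $M^{-1}$ on the boundary of the cone. Miao and Chen [9] proposed to check the P-property by a nonsingularity test on Jordan frames, which we call the *frame test*. They derived GUS criteria for symmetric or monotone $M$ [9, Theorem 3.5], and a criterion for absolute value equations under the hypothesis $\|Ax\|\ge\|x\|$ [9, Theorem 4.3(b)].

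On general symmetric cones the P-property does not imply the GUS property [6]. Individual counterexamples, however, do not show whether the hypotheses of [9] exclude only rare matrices, or how far they can be relaxed for typical ones. We answer both questions for the standard Gaussian family that joins the symmetric case to the monotone case. Let $G$ have independent $N(0,1/n)$ entries, fix $\tau\in(-1,1)$, and put

$$M=\mu I+X,\qquad X=aS+bW,\qquad S=\frac{G+G^T}{\sqrt2},\qquad W=\frac{G-G^T}{\sqrt2}, \tag{2}$$

where $a=\sqrt{(1+\tau)/2}$ and $b=\sqrt{(1-\tau)/2}$. Thus $X=G$ for $\tau=0$. At the endpoint $\tau=1$ the matrix $M$ would be symmetric, and at $\tau=-1$ it would be monotone for $\mu\ge0$.

Throughout, $r$ is fixed, $n_i=\theta_in$ with fixed positive rationals $\theta_i$, and $n\to\infty$. A property has *threshold* $\mu_*$ if its probability tends to $1$ for each fixed $\mu>\mu_*$ and to $0$ for each fixed $\mu<\mu_*$. We prove the following thresholds.

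| Property | Threshold | Value at $\tau=0$ |
|---|---|---|
| P-property | $1+\tau$ | $1$ |
| Frame test (for $r=1$) | $\max\{1+\tau,\sqrt{1+\tau}\}$ | $1$ |
| GUS property | $\mu_G(\tau)$ | $\approx1.278$ |
| Jordan P-property; monotonicity | $\sqrt{2(1+\tau)}$ | $\sqrt2$ |

Here

$$\mu_G(\tau)=\min_{h\ge2}\left\{\frac{1+\tau}{2}\,h+\frac{1-\tau}{4}\Big(\sqrt{h^2-2}-\sqrt{h^2-4}\Big)\right\}. \tag{3}$$

For every $\tau\in(-1,1)$, the GUS threshold lies strictly between its two neighbors in the table. Hence monotonicity can be relaxed down to $\mu_G(\tau)$ and no further. On an interval below this value, typical matrices have the P-property, and pass the frame test when $r=1$, but lack the GUS property.

Three of these constants are familiar in other settings. The number $1+\tau$ is the real spectral edge in the elliptic law [12]. The number $\sqrt{1+\tau}$ comes from minimizing a random quadratic function on a sphere [4]. The monotonicity bound $\sqrt{2(1+\tau)}$ has been used as a sufficient condition for uniqueness in random complementarity problems over the orthant [2]. To our knowledge, the P and GUS thresholds have not been determined before, even for one cone.

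Our proofs use Schultz's strong convergence theorem [10] and the Fock space model of free probability [11,13]. The idea of completing squares in creation operators goes back to Lehner [8]. The decomposition in Lemma 3.1 was suggested by Gordon's comparison method [5].

We end with some conventions and an outline. We write $x\preceq0$ for $x\in-\mathcal K$, and "w.h.p." for "with probability tending to one". Limits of random quantities are limits in probability. Section 2 introduces the limit of $X$, Section 3 proves the thresholds, and Section 4 applies the method to absolute value equations.

## 2. Preliminaries

On one block, the Jordan product is $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$. A Jordan frame is a pair $e_1=\frac12(1,-\omega)$, $e_2=\frac12(1,\omega)$ with $\|\omega\|=1$. Two vectors *operator commute* if they lie in the span of one frame, that is, if $x_2$ and $y_2$ are linearly dependent. On $\mathbb R^n$ these notions are understood blockwise.

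Let $\Pi_i$ be the projection onto the $i$th block, let $x^{(i)}=\Pi_ix$, and let $e^{(i)}$ be the first coordinate vector of that block. We set

$$E=\sum_i e^{(i)}(e^{(i)})^T,\qquad J=2E-I,\qquad x^\perp=x-Ex,\qquad \bar e=\sum_i\sqrt{\theta_i}\,e^{(i)}.$$

If two nonzero vectors $x,y$ of one cone $\mathcal K^m$ are orthogonal, then $\langle x,Jx\rangle=0$ and $y=\lambda Jx$ with $\lambda>0$.

We next describe the limit of $X$. Let $\mathcal H$ be the real Hilbert space with orthonormal basis $\{w\Omega_j\}$, where $1\le j\le r$ and $w$ is a possibly empty word in the letters $L_1,\dots,L_r,R_1,\dots,R_r$. Each letter acts on $\mathcal H$ by prefixing. On $\mathcal H$, let $\Pi_i$ project onto the closed span of $\Omega_i$ and the basis vectors beginning with $L_i$ or $R_i$. Let $E$ project onto the span of the $\Omega_i$, and define $J$ and $x^\perp$ as above. Put

$$L=\sum_i\sqrt{\theta_i}L_i,\qquad R=\sum_i\sqrt{\theta_i}R_i,\qquad \Omega=\sum_i\sqrt{\theta_i}\,\Omega_i .$$

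Then

$$L^*\Pi_iL=R^*\Pi_iR=\theta_iI,\qquad L^*\Pi_iR=0,\qquad EL=ER=0. \tag{4}$$

The counterpart of $X$ is

$$\mathcal X=a(L+L^*)+b(R-R^*)=F+\tilde F^*,\qquad F=aL+bR,\quad \tilde F=aL-bR .$$

Both $F$ and $\tilde F$ are isometries, and $F^*\Pi_i\tilde F=\tau\theta_iI$. Let $\mathcal H_0$ be the closed span of all words in $L,R$ applied to $\Omega$. It is invariant under $\mathcal X$ and $\mathcal X^*$, and $Ex=\langle x,\Omega\rangle\Omega$ on it.

For a fixed real noncommutative polynomial $P$ in $X,X^T,\Pi_1,\dots,\Pi_r$, write $P(X)$ for the matrix and $P(\mathcal X)$ for the corresponding operator. The next theorem collects known facts in the form that we need.

**Theorem 2.1.** *For every such polynomial,*

$$\tfrac1n\operatorname{tr}P(X)\to\langle\Omega,P(\mathcal X)\Omega\rangle,\qquad \|P(X)\|\le\|P(\mathcal X)\|+o(1),$$

*and $\langle e^{(i)},P(X)e^{(j)}\rangle\to\langle\Omega_i,P(\mathcal X)\Omega_j\rangle$.*

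**Proof.** By Wick's formula, the limiting normalized trace of a monomial is a sum over noncrossing pairings that match $S$ with $S$ and $W$ with $W$. An innermost factor $SDS$, with $D$ in the span of the $\Pi_i$, is replaced by $\frac1n\operatorname{tr}D$, and $WDW$ by $-\frac1n\operatorname{tr}D$. Relations (4) give the same rule for $\langle\Omega,\cdot\,\Omega\rangle$. This is the usual asymptotic freeness computation [11,13].

Cut $S$ and $W$ into a fixed number of square blocks of equal size, compatibly with the $\Pi_i$. These blocks are fixed linear combinations of independent symmetric and skew-symmetric Gaussian matrices. By [10] (see also [1]), the norm of every polynomial in such matrices converges to its norm in the limiting free semicircular $C^*$-algebra. The upper bound extends to fixed matrix coefficients because $*$-homomorphisms are completely contractive. The limiting trace is faithful, so the resulting bound is

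$$\lim_{k\to\infty}\big\langle\Omega,(P(\mathcal X)^*P(\mathcal X))^k\Omega\big\rangle^{1/2k}\le\|P(\mathcal X)\|.$$

Finally, the law of $X$ is invariant under orthogonal conjugation. We may therefore replace the $e^{(i)}$ by independent uniform unit vectors in their blocks. Given $X$, the last quantity in the statement then has mean $\delta_{ij}\operatorname{tr}(\Pi_iP(X)\Pi_i)/n_i$ and variance $O(\|P(X)\|^2/n)$. The mean tends to $\langle\Omega_i,P(\mathcal X)\Omega_j\rangle$ by the first assertion. □

Call a quadratic form *admissible* if

$$Q(x)=\langle x,P_0(X)x\rangle-\sum_{j=1}^k\langle P_j(X)x,e^{(i_j)}\rangle^2$$

for fixed polynomials $P_j$. Replacing $X$ by $\mathcal X$ and $e^{(i)}$ by $\Omega_i$ defines the same form on $\mathcal H$.

**Lemma 2.1.**

**(a)** *If an admissible form satisfies $Q(x)\ge\delta\|x\|^2$ on $\mathcal H$ with $\delta>0$, then w.h.p. $Q(x)\ge\frac\delta2\|x\|^2$ on $\mathbb R^n$.*

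**(b)** *Let $x_n,y_n$ be bounded in probability, with joint law invariant under orthogonal maps fixing $\bar e$. Then the Gram matrix of $(\Pi_i\bar e,\Pi_ix_n,\Pi_iy_n)$ equals $\theta_i$ times that of $(\bar e,x_n,y_n)$, up to $o(1)$.*

**(c)** *For each $x\in\mathcal H_0$ there are random vectors $x_n$ such that the Gram matrix of $(\bar e,x_n,Xx_n,X^Tx_n)$ tends to that of $(\Omega,x,\mathcal Xx,\mathcal X^*x)$, and (b) applies to $(x_n,Xx_n)$.*

**Proof.** (a) Write the operator of $Q-\frac\delta2\|\cdot\|^2$ as $P-ZZ^*$, where $P$ is a self-adjoint polynomial and $Z$ has columns $P_j(\mathcal X)^*\Omega_{i_j}$. Then $P\ge\frac\delta2I$, and $I-Z^*P^{-1}Z$ is positive definite. Theorem 2.1, applied to $\|P\|I-P$, shows that w.h.p. the spectrum of $P(X)$ lies in a fixed compact subset of $(0,\infty)$. Approximating $1/t$ by polynomials, we see that the matrix version of $Z^*P^{-1}Z$ converges to the operator version. The Schur complement criterion gives the claim.

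(b) Conditionally on the Gram matrix, the components of $x_n,y_n$ orthogonal to $\bar e$ are uniformly rotated. The block inner products then have the asserted means up to $o(1)$, and their variances tend to zero.

(c) By induction on word length, the vectors $P(\mathcal X)\Omega$, with $P$ a polynomial in $\mathcal X,\mathcal X^*$ alone, are dense in $\mathcal H_0$. For such a vector take $x_n=P(X)\bar e$ and use Theorem 2.1. A diagonal argument gives the general case. □

We shall use one identity several times. For $u,v\in\mathcal H$ put

$$B=aLv-bRu,\qquad B'=aLu-bRv.$$

By (4), we have $EB=EB'=0$, $\langle B,B'\rangle=\langle u,v\rangle$, and

$$\|\Pi_iB\|^2=\theta_i(a^2\|v\|^2+b^2\|u\|^2),\qquad \|\Pi_iB'\|^2=\theta_i(a^2\|u\|^2+b^2\|v\|^2). \tag{5}$$

If $v=x+u$ and $y=(\mu+\mathcal X)x$, then expanding $\langle v+u,(\mu+\mathcal X)(v-u)\rangle$ gives

$$\langle x,y\rangle+2\langle u,y\rangle=\mu(\|v\|^2-\|u\|^2)+2\langle v,B\rangle-2\langle u,B'\rangle. \tag{6}$$

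## 3. The thresholds for M having the P-property and the GUS property

In this section we first identify what the frame test checks. We then find the thresholds of the P-property and the GUS property, and compare them with that of the test.

**Definition 3.1.** Let $M\in\mathbb R^{n\times n}$.

**(a)** $M$ has the *Jordan P-property* if $x\circ Mx\preceq0$ implies $x=0$. It has the *P-property* if this implication holds for those $x$ that operator commute with $Mx$.

**(b)** Let $r=1$ and $n\ge2$. For a frame $\{e_1,e_2\}$, let $P_i$ project onto $\mathbb Re_i$ and let $P_0=I-P_1-P_2$. We say that $M$ passes the *frame test* if $(I-V+VM)x\ne0$ for every frame, every nonzero $x$ in its span, and every

$$V\in\{\,tI,\ \ tP_2,\ \ P_2+tP_0,\ \ I-(1-t)P_1\ \mid\ 0\le t\le1\,\}.$$

The matrices $V$ in (b) are those listed in [9, Theorem 2.1], so (b) is the condition of [9, Theorem 3.1]. That theorem asserts equivalence with the P-property. One direction needs a correction.

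**Theorem 3.1.** *Let $r=1$. Then $M$ passes the frame test if and only if it has the P-property and*

$$\langle x,Mx\rangle>0\quad\text{for all nonzero }x\in\operatorname{bd}(\mathcal K). \tag{7}$$

**Proof.** "⇒" Taking $V=tP_2$ and $x=e_2$ gives (7). Taking $V=tI$ shows that $M$ has no eigenvalue in $(-\infty,0]$.

No nonzero $x\in\mathcal K$ has $Mx\in-\mathcal K$. Otherwise the connected set $-M^{-1}(\mathcal K\setminus\{0\})$ would meet $\mathcal K$. It avoids the boundary by (7), so it would lie in $\mathcal K$. The Perron–Frobenius theorem would then give $M$ a negative eigenvalue.

Call $x\neq0$ a violation if $x=\lambda_1e_1+\lambda_2e_2$ and $Mx=\nu_1e_1+\nu_2e_2$ in some frame, with $\lambda_i\nu_i\le0$. The preceding paragraph excludes $\lambda_1\lambda_2>0$, and (7) excludes $\lambda_1\lambda_2=0$. If $\nu_2=0$, the test fails for $V=I-(1-t)P_1$ with $(1-t)\lambda_1+t\nu_1=0$. The case $\nu_1=0$ is symmetric. Hence every violation has $\lambda_1\lambda_2<0$ and $\lambda_i\nu_i<0$.

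It follows that every violation is a multiple of $x(s)=(M+sI)^{-1}\bar e$, where $s=-(\nu_2-\nu_1)/(\lambda_2-\lambda_1)>0$. Each $x(s)$ operator commutes with $Mx(s)$. The set of $s\ge0$ for which $x(s)$ is a violation is closed, and it is open in $[0,\infty)$ because the inequalities are strict. It omits $0$, since $Mx(0)=\bar e$ has $\nu_1=\nu_2$. So it is empty.

"⇐" Let $(I-V+VM)x=0$, with $x$ in the span of the frame. If $V=tP_2$, then $x\in\mathbb Re_2$ and $(1-t)\|x\|^2+t\langle x,Mx\rangle=0$, so $x=0$ by (7). In the remaining cases $V$ is invertible on the range of $P_0$, so $P_0Mx=0$. The two frame coordinates satisfy $(1-t_i)\lambda_i+t_i\nu_i=0$ with $t_i\in[0,1]$, and the P-property gives $x=0$. □

**Example 3.1.** Let

$$M=\begin{bmatrix}1&-1&1\\-1&1&1\\-1&-1&1\end{bmatrix}.$$

This matrix is monotone, and $\langle x,Mx\rangle$ vanishes only on multiples of $(1,1,0)^T$. For that vector, $x\circ Mx=(0,0,-2)^T\notin-\mathcal K^3$. Hence $M$ has the P-property but fails (7). The step that fails in [9] is Case 5 of the proof of Theorem 3.1, where $Mx$ need not lie in the span of the frame.

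For the rest of this section, $M$ is given by (2) unless stated otherwise. The next lemma shows that operator commutation strongly restricts $\langle x,\mathcal Xx\rangle$. For $\varphi\in[0,\pi]^r$ define

$$T_\varphi x=\sum_i\Pi_i\big(\cos\varphi_i\,\mathcal Xx-\sin\varphi_i\,x\big)^\perp,$$

and define $T_\varphi$ on $\mathbb R^n$ in the same way. A vector $x\in\mathbb R^n$ operator commutes with $Xx$, or equivalently with $Mx$, exactly when $T_\varphi x=0$ for some $\varphi$.

**Lemma 3.1.** *Let $x\in\mathcal H$ be a unit vector with $\|T_\varphi x\|\le\eta$, and put $\varepsilon=\sqrt{12\eta}+2\eta$. Then $|\langle x,\mathcal Xx\rangle|\le1+\tau+\varepsilon$. If $\tau=0$, then also $\|\mathcal Xx\|\le1+\varepsilon$.*

**Proof.** Choose a unit vector $\omega_i$ in the range of $\Pi_i(I-E)$ whose span contains $\Pi_i(\sin\varphi_i\,\mathcal Xx+\cos\varphi_i\,x)^\perp$. Let $P$ project onto the span of all the $\Omega_i$ and $\omega_i$. Both $x$ and $\mathcal Xx$ are within $\eta$ of this span. Put

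$$f=Fx,\qquad \kappa=\langle x,f\rangle,\qquad \zeta=\tilde F^*x-\tau\kappa x,\qquad g=\tilde F\zeta-\tau\langle\zeta,x\rangle f,$$

and $N=\|\zeta\|\le2$. Then $\mathcal Xx=\tau\kappa x+f+\zeta$ and $\langle x,g\rangle=N^2$. By (4),

$$Ef=Eg=0,\qquad \|\Pi_if\|^2=\theta_i,\qquad \langle\Pi_if,g\rangle=0,\qquad \|\Pi_ig\|^2\le\theta_iN^2.$$

Bessel's inequality gives $\langle\omega_i,g\rangle^2\le N^2(\theta_i-\langle\omega_i,f\rangle^2)$. Summing over $i$, we get $\|Pg\|\le N\|f-Pf\|$. Since $f+\zeta$ is within $2\eta$ of the range of $P$,

$$N^2=\langle x,g\rangle\le N(\|f-Pf\|+\eta)\le N(\|\zeta-P\zeta\|+3\eta).$$

Therefore $\|P\zeta\|^2=N^2-\|\zeta-P\zeta\|^2\le12\eta$, and $|\langle x,\zeta\rangle|\le\varepsilon$. The first claim follows from $\langle x,\mathcal Xx\rangle=(1+\tau)\kappa+\langle x,\zeta\rangle$ and $|\kappa|\le1$. For $\tau=0$ we have $\|\mathcal Xx\|\le\|Pf\|+\|P\zeta\|+\eta$, which gives the second. □

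**Lemma 3.2.** *Let $|z|<1+\tau$. There are random unit vectors $x_n$ and scalars $\gamma_n\to0$ with $(zI+X)x_n=\gamma_n\bar e$, such that $\langle x_n,e^{(i)}\rangle\to0$ and $\|\Pi_ix_n\|^2\to\theta_i$ for all $i$.*

**Proof.** Suppose first that a unit vector $x\in\mathcal H_0$ satisfies $(z+\mathcal X)x=\gamma\Omega$. Put $x_0=\langle x,\Omega\rangle$, and write $L^*x=\xi x+x'$ and $R^*x=\eta x+x''$ with $x',x''\perp x$. Then $\|x'\|^2+\|x''\|^2\le1-x_0^2-\xi^2-\eta^2$, and

$$(z+a\xi-b\eta)x+ax'-bx''=\gamma\Omega-Fx .$$

Taking the inner product with $x$ gives $z+2a\xi=\gamma x_0$. Taking norms, and applying Cauchy–Schwarz with $a^2+b^2=1$, gives

$$1+\gamma^2\le(z/a+\xi)^2+\eta^2+\|x'\|^2+\|x''\|^2\le1-x_0^2+z\gamma x_0/a^2 .$$

Since $|z|<2a^2$, this forces $\gamma=x_0=0$.

The solutions $(x,\gamma)$ of $(z+\mathcal X)x=\gamma\Omega$ form the orthogonal complement of

$$\mathcal N=\{((z+\mathcal X^*)u,\,-\langle u,\Omega\rangle)\mid u\in\mathcal H_0\}\subset\mathcal H_0\oplus\mathbb R.$$

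Hence $(\Omega,0)$ and $(0,1)$ lie in the closure of $\mathcal N$.

Now let $x_n$ be the normalization of $(zI+X)^{-1}\bar e$, which exists almost surely. The pair $(x_n,\gamma_n)$ is bounded w.h.p., and it is orthogonal to $((zI+X^T)u,-\langle u,\bar e\rangle)$ for every $u\in\mathbb R^n$. By Lemma 2.1(c), w.h.p. such vectors approximate $(\bar e,0)$ and $(0,1)$ to any prescribed accuracy. Thus $\langle x_n,\bar e\rangle\to0$ and $\gamma_n\to0$. Lemma 2.1(b) gives the remaining assertions. □

**Theorem 3.2.** *The P-property has threshold $1+\tau$.*

**Proof.** Let $\mu>1+\tau$. By Lemma 3.1 there are $\eta,\delta>0$ such that $\langle x,(\mu+\mathcal X)x\rangle\ge\delta$ for unit vectors with $\|T_\varphi x\|\le\eta$. With $C=(2+\delta)/\eta^2$, we obtain

$$\langle x,(\mu+\mathcal X)x\rangle+C\|T_\varphi x\|^2\ge\delta\|x\|^2\qquad\text{for all }x\in\mathcal H\text{ and all }\varphi.$$

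These forms are admissible. Their matrix versions are uniformly Lipschitz in $\varphi$ when $\|X\|\le3$. Applying Lemma 2.1(a) on a finite net of $[0,\pi]^r$ shows that w.h.p. all of them are positive definite. Then $\langle x,Mx\rangle>0$ whenever $x\ne0$ operator commutes with $Mx$, which implies the P-property.

Let $\mu<1+\tau$. Choose $z>\mu$ with $|z|<1+\tau$, and take $x_n$ from Lemma 3.2. The vector $Mx_n=\gamma_n\bar e-(z-\mu)x_n$ operator commutes with $x_n$. The $i$th block of $x_n\circ Mx_n$ is $-(z-\mu)\theta_ie^{(i)}+o(1)$. So w.h.p. $x_n\circ Mx_n\preceq0$. □

We turn to the GUS property. The following deterministic criteria apply to products of cones. For $r=1$ they are closely related to the boundary inequalities of [14]. For $\Gamma\subset\{1,\dots,r\}$ and $y=Mx$, put

$$Q_{\Gamma,\alpha,\beta}(x)=\langle x,y\rangle-\alpha\sum_{i\notin\Gamma}\langle x^{(i)},Jx^{(i)}\rangle-\beta\sum_{i\in\Gamma}\langle y^{(i)},Jy^{(i)}\rangle .$$

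**Lemma 3.3.** *Let $M$ be any matrix.*

**(a)** *If for every $\Gamma$ there are $\alpha,\beta\in[0,1]$ such that $Q_{\Gamma,\alpha,\beta}$ is positive definite, then $M$ has the GUS property.*

**(b)** *If, for some $x$, every block $(\xi,\eta)$ of $(x,Mx)$ satisfies*

$$\langle\xi,J\xi\rangle<0,\qquad\langle\eta,J\eta\rangle<0,\qquad\langle\xi,\eta\rangle<-\sqrt{\langle\xi,J\xi\rangle\langle\eta,J\eta\rangle}, \tag{8}$$

*then $M$ does not have the GUS property.*

**Proof.** (a) Let $(x,y)$ and $(x',y')$ be complementary pairs in one cone, and put $\xi=x-x'$ and $\eta=y-y'$. Clearly $\langle\xi,\eta\rangle\le0$. We claim that

$$\langle\xi,\eta\rangle\le\max\{\langle\xi,J\xi\rangle,\langle\eta,J\eta\rangle\}.$$

If one of the four vectors is zero, the right side is nonnegative. Otherwise $y=\lambda Jx$ and $y'=\lambda'Jx'$. With $\kappa=\langle x,Jx'\rangle\ge0$, the three quantities in the claim are $-(\lambda+\lambda')\kappa$, $-2\kappa$ and $-2\lambda\lambda'\kappa$. The claim follows from $\lambda+\lambda'\ge2\min\{1,\lambda\lambda'\}$.

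Given two solutions of (1), let $\Gamma$ consist of the blocks in which $\langle\xi,\eta\rangle\le\langle\eta,J\eta\rangle$. At the difference of the solutions, $Q_{\Gamma,\alpha,\beta}\le0$ for all $\alpha,\beta\in[0,1]$. Hence the solutions coincide.

Consequently the map $z\mapsto Mz^++z-z^+$ is injective, where $z^+$ is the projection onto $\mathcal K$. It is continuous and positively homogeneous, so it is surjective by invariance of domain. This gives existence.

(b) In one block put $w_\lambda=J\eta-\lambda\xi$. By (8), the quadratic $\langle w_\lambda,Jw_\lambda\rangle$ has two distinct positive roots $\lambda,\lambda'$ and is positive between them. So $w_\lambda$ and $w_{\lambda'}$ both lie on the boundary of the cone, or both on the boundary of its negative. Label the roots so that

$$x'=\frac{w_{\lambda'}}{\lambda-\lambda'},\qquad x''=\frac{w_\lambda}{\lambda-\lambda'}$$

lie in the cone. The pairs $(x',\lambda Jx')$ and $(x'',\lambda'Jx'')$ are complementary, and their difference is $(\xi,\eta)$. Doing this in every block gives two solutions of (1) with the same $q$. □

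The next lemma bounds $Q_{\Gamma,\alpha,\beta}$ on $\mathcal H$, where $y=(\mu+\mathcal X)x$.

**Lemma 3.4.** *Let $\alpha>0$ and $0<p<1$. Put $\theta=\sum_{i\in\Gamma}\theta_i$, $s=(1+\theta)/(2\alpha)$, and*

$$\mu_1=\alpha+a^2s-b^2\theta p,\qquad \mu_2=\frac1{2p}+a^2\theta p-b^2s .$$

*Every $x\in\mathcal H$ can be written as $v-u$, with $u=0$ if $\Gamma=\emptyset$, so that*

$$Q_{\Gamma,\alpha,2p}(x)\ge(\mu-\mu_1)\|v\|^2+(\mu_2-\mu)\|u\|^2 .$$

**Proof.** Put $\Pi=\sum_{i\in\Gamma}\Pi_i$. Choose $u$, and $v=x+u$, so that

$$u=-2p\,\Pi Ey-p\,\Pi B'.$$

This equation is a contraction in $u$, since $B'=\tilde Fu-bRx$. We have $Eu=-2p\Pi Ey$, and completing a square in $\Pi y^\perp$ gives

$$-2p\langle\Pi y,J\Pi y\rangle\ge2\langle u,y\rangle+\frac{\|Eu\|^2-\|u^\perp\|^2}{2p}.$$

Also $u^\perp=-p\Pi B'$, so

$$-2\langle u,B'\rangle=\|u^\perp\|^2/p+p\|\Pi B'\|^2.$$

For $i\in\Gamma$ we use $2\langle v^{(i)},B\rangle\ge-\alpha\|v^{(i)}\|^2-\|\Pi_iB\|^2/\alpha$. For $i\notin\Gamma$ we have $v^{(i)}=x^{(i)}$, and $EB=0$ gives

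$$2\langle v^{(i)},B\rangle-\alpha\langle x^{(i)},Jx^{(i)}\rangle\ge-\alpha\|v^{(i)}\|^2-\|\Pi_iB\|^2/(2\alpha).$$

Combining these relations with (5) and (6), we obtain

$$\begin{aligned}Q_{\Gamma,\alpha,2p}(x)\ge{}&(\mu-\alpha)\|v\|^2+\Big(\frac1{2p}-\mu\Big)\|u\|^2\\&+\theta p(a^2\|u\|^2+b^2\|v\|^2)-s(a^2\|v\|^2+b^2\|u\|^2),\end{aligned}$$

which is the stated bound. □

We now construct the vectors that show this bound to be sharp. Call $x\in\mathcal H_0$ a *crossing vector* for $\mu$ if, with $y=(\mu+\mathcal X)x$,

$$\langle x,\Omega\rangle=1,\qquad\langle y,\Omega\rangle>0,\qquad\langle y,Jy\rangle=0,$$

and $x$ is a limit of vectors of $\mathcal H_0$ whose images $y'$ satisfy $\langle y',Jy'\rangle<0$.

**Lemma 3.5.**

**(a)** *Let $\mu>1+\tau$. There are $s>0$ and $p<s$ with $\mu=1/s+a^2s-b^2p$, and a crossing vector, such that $Y:=s+1/s-p$ satisfies $pY<1$ and*

$$\langle y,\Omega\rangle=Y,\qquad\langle x,y\rangle=\frac{Y(1-2pY)}{1-pY}.$$

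**(b)** *For $\mu=1+\tau$, there is a crossing vector with $\langle x,y\rangle<0$ and $\langle y,\Omega\rangle<2$.*

**Proof.** Consider parameters with $0<s<1/a$, $ps<1$ and $\Delta>0$, where

$$\Delta=(1-a^2p^2)(1-a^2s^2)-b^4p^2s^2=(1-ps)(1-\tau ps)-a^2(s-p)^2 .$$

We solve the system

$$u=\Omega-pB',\qquad v=-sB$$

in $\mathcal H_0$. By (5), its linear part acts on $(\|u\|^2,\|v\|^2)$ by the matrix $\begin{bmatrix}a^2p^2&b^2p^2\\b^2s^2&a^2s^2\end{bmatrix}$, whose spectral radius is less than one. The Neumann series therefore gives a solution that is continuous in $(p,s)$.

Taking norms gives $\|u\|^2=(1-a^2s^2)/\Delta$ and $\|v\|^2=b^2s^2/\Delta$. Moreover $\langle u,v\rangle=ps\langle u,v\rangle$, so $v$ is orthogonal to $u$, $B'$ and $\Omega$.

Put $x=u-v$ and $\varepsilon=1/s+a^2s-b^2p-\mu$. We have $Fx=B'+v/s$ and

$$L^*u=-pau,\qquad R^*u=pbv,\qquad L^*v=-sav,\qquad R^*v=sbu .$$

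These relations give

$$y=Y\Omega+(1-pY)B'-\varepsilon x,\qquad \langle x,y\rangle=Y-p(1-pY)\|B'\|^2-\varepsilon\|x\|^2, \tag{9}$$

where $1-pY=(1-ps)(1-p/s)$.

(a) Choose $m\in(0,1)$ with $\mu=1/m+\tau m$. For $s\in[m,1/a]$, determine $p$ by $\varepsilon=0$. Then $p=m$ at $s=m$, and $p$ decreases as $s$ increases. We have $\Delta>0$ at $s=m$ and $\Delta\le0$ at $s=1/a$. Let $s_1$ be the first zero of $\Delta$. On $(m,s_1]$, the equality $ps=1$ would force $\Delta<0$. Hence $ps<1$ and $1-pY>0$ there.

The quantity $\langle y,Jy\rangle=Y^2-(1-pY)^2\|B'\|^2$ is positive at $s=m$. It tends to $-\infty$ as $s\uparrow s_1$, because $\|B'\|\ge b\|v\|$. Its last zero gives a crossing vector, and (9) gives the value of $\langle x,y\rangle$.

(b) Fix $p\in(a,1)$. Let $s$ increase from $p$ to the first zero $s_1<1/p$ of $\Delta$. On this interval $\varepsilon\ge a^2(p+1/p-2)>0$. As $p\uparrow1$, we have $Y\to1$, $\varepsilon\to0$ and $0\le1-pY\to0$, uniformly in $s$.

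At $s=p$ we have $1-pY=0$, $\varepsilon=O(1-p)$ and $\|x\|^2=1/(1-p^2)$. So $\langle y,Jy\rangle>0$ there if $p$ is near $1$. As $s\uparrow s_1$ we have $\|y^\perp\|\ge\varepsilon\|v\|\to\infty$. The last zero of $\langle y,Jy\rangle$ again gives a crossing vector, with $\langle y,\Omega\rangle=Y-\varepsilon$ near $1$.

If $\langle x,y\rangle\ge0$ at this point, then (9) yields

$$\|y-Y\Omega\|\le\sqrt{Y(1-pY)/p}+\sqrt{\varepsilon Y}.$$

For $p$ near $1$, this contradicts $\langle y,Jy\rangle=0$. □

**Theorem 3.3.** *The GUS property has threshold $\mu_G(\tau)$, given by (3).*

**Proof.** For $h\ge2$ put

$$p_h=\tfrac12\big(h-\sqrt{h^2-2}\big),\qquad s_h=\tfrac12\big(h+\sqrt{h^2-4}\big)\ge1.$$

Then $s_h+1/s_h=h$ and $2p_h(h-p_h)=1$. The function minimized in (3) is $h-b^2(p_h+s_h)$.

**Case 1:** $\mu>\mu_G$. Let $p_*,s_*$ be these parameters at a minimizer. The two identities above give

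$$\frac1{s_*}=p_*+\frac1{2(s_*-p_*)},\qquad \mu_G=\frac1{2(s_*-p_*)}+a^2(s_*+p_*).$$

Fix $\Gamma$, and use Lemma 3.4 with $\alpha=(1+\theta)/(2s_*)\le1$, so that $s=s_*$. Since $1/(2s_*)\le\alpha\le1/s_*$, there is a $\sigma\in[0,p_*]$ with

$$\alpha=\sigma+D,\qquad D=\frac1{2(s_*-\sigma)} .$$

Put $p_0=1/(2(s_*+D))<\frac12$. Then $\theta=2\sigma(s_*+D)$, so $\theta p_0=\sigma$. At $p=p_0$ we get

$$\mu_1=\mu_2=D+a^2(s_*+\sigma)\le\mu_G .$$

The difference $\mu_2-\mu_1$ is strictly decreasing in $p\in(0,\frac12]$, and $\mu_1+\mu_2\to\infty$ as $p\downarrow0$. Choose $p\in(0,p_0)$ with $\mu_1+\mu_2=2\mu$. Then $\mu_1<\mu<\mu_2$, and Lemma 3.4 gives $Q_{\Gamma,\alpha,2p}(x)\ge\delta\|x\|^2$ on $\mathcal H$ for some $\delta>0$.

These forms are admissible, and there are only $2^r$ sets $\Gamma$. Lemmas 2.1(a) and 3.3(a) give the GUS property w.h.p.

**Case 2:** $1+\tau\le\mu<\mu_G$. We claim that the crossing vector of Lemma 3.5 has $\langle x,y\rangle<0$. Only part (a) needs checking. Suppose that $2pY\le1$, and put $h=s+1/s$. Then $2p^2-2hp+1\ge0$. Since $p<s\le s_h$, and $s_h$ is below the larger root of this quadratic, we get $p\le p_h$. Thus

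$$\mu=h-b^2(p+s)\ge h-b^2(p_h+s_h)\ge\mu_G,$$

which is a contradiction.

We also have $\langle x,Jx\rangle<0$. Otherwise $\|x^\perp\|\le\langle x,\Omega\rangle$ and $\|y^\perp\|=\langle y,\Omega\rangle$ would give $\langle x,y\rangle\ge0$. By the definition of a crossing vector, some nearby vector of $\mathcal H_0$ and its image satisfy the three strict inequalities (8). Lemma 2.1(b),(c) produces vectors $x_n$ for which, w.h.p., every block of $(x_n,Mx_n)$ satisfies (8). By Lemma 3.3(b), the GUS property fails.

**Case 3:** $\mu<1+\tau$. The GUS property implies the P-property [7, Theorem 14], which fails w.h.p. by Theorem 3.2. □

**Theorem 3.4.**

**(a)** *For $r=1$, the frame test has threshold $\max\{1+\tau,\sqrt{1+\tau}\}$.*

**(b)** *The Jordan P-property and monotonicity both have threshold $\sqrt{2(1+\tau)}$.*

**(c)** *For every $\tau\in(-1,1)$,*

$$\max\{1+\tau,\sqrt{1+\tau}\}<\mu_G(\tau)<\sqrt{2(1+\tau)}.$$

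**Proof.** (a) By Theorems 3.1 and 3.2, it suffices to show that (7) has threshold $\sqrt2a=\sqrt{1+\tau}$. Lemma 3.4, with $\Gamma=\emptyset$ and $\alpha=a/\sqrt2$, gives

$$\langle x,(\mu+\mathcal X)x\rangle-\alpha\langle x,Jx\rangle\ge(\mu-\sqrt2a)\|x\|^2.$$

So (7) holds w.h.p. for $\mu>\sqrt2a$. Conversely, $x=\sum_{j\ge0}(-L/\sqrt2)^j\Omega$ satisfies $\langle x,Jx\rangle=0$ and $\langle x,(\mu+\mathcal X)x\rangle=2(\mu-\sqrt2a)$. Take $x_n$ from Lemma 2.1(c), and change its first coordinate by $o(1)$ to place it on $\operatorname{bd}(\mathcal K)$. For $\mu<\sqrt2a$, this vector violates (7) w.h.p.

(b) For $\mu>2a$, the symmetric part $\mu I+aS$ is positive definite w.h.p., which gives both properties. For $\mu<2a$, take $x=\sum_{j=2}^{k+1}(-L)^j\Omega$ and $y=(\mu+\mathcal X)x$. Both are orthogonal to $\Omega$, and $\langle x,y\rangle=\mu k-2a(k-1)<0$ for large $k$. By Lemma 2.1, the $i$th block of $x_n\circ Mx_n$ is $\theta_i\langle x,y\rangle e^{(i)}+o(1)$. So both properties fail w.h.p.

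(c) Put $g=\frac12(\sqrt{h^2-2}-\sqrt{h^2-4})>0$. The function in (3) equals $a^2h+b^2g>2a^2$. Since $g+1/(2g)=\sqrt{h^2-2}<h$, it also satisfies

$$a^2h+b^2g=a^2(h-g)+g>\frac{a^2}{2g}+g\ge\sqrt2a .$$

The minimum is attained, so the lower bound is strict. At $h=a+1/a$ the function equals $2a-b^2p_h<2a$. □

**Remark 3.1.** All the thresholds tend to $2$ as $\tau\to1$, and to $0$ as $\tau\to-1$. These limits correspond to the symmetric and monotone cases of [9, Theorem 3.5]. For $r=1$, every intermediate $\tau$ has an interval of $\mu$ on which typical matrices pass the frame test and lack the GUS property. Since $\|M-M^T\|\le4b+o(1)$, such matrices can be arbitrarily close to symmetric. For $\tau<0$ there is also an interval on which typical matrices have the P-property and fail the test.

## 4. Application

We now consider the absolute value equation associated with $\mathcal K$,

$$Ax-|x|=d,\qquad |x|=\sqrt{x\circ x}. \tag{10}$$

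Suppose that $A-I$ is invertible. The substitution $x\mapsto(A-I)x-d$ turns (10) into SOCLCP$(M,q)$ with $M=(A+I)(A-I)^{-1}$ and $q=2(A-I)^{-1}d$ [9, Theorem 4.1(a)]. Hence (10) is uniquely solvable for every $d$ exactly when $M$ has the GUS property.

The criterion in [9, Theorem 4.3(b)] assumes $\sigma_{\min}(A)\ge1$. To see how far this can be lowered for Gaussian data, take $\tau=0$ and $A=\rho X^{-1}$ with $\rho>0$. Since $\|X\|\to2$, we have $\sigma_{\min}(A)\to\rho/2$. Almost surely,

$$M=(\rho I+X)(\rho I-X)^{-1}.$$

**Theorem 4.1.** *In this model, the following hold, with thresholds taken in the parameter $\rho$.*

**(a)** *The P-property of $M$ has threshold $1$.*

**(b)** *Unique solvability of (10) for every $d$ has threshold*

$$\rho_*=\min_{0<w\le1/3}\sqrt{\frac{(1+w)(1-w)^2}{2w(1-2w)}}\approx1.627 .$$

**Proof.** The graph of $M$ consists of the pairs $((\rho I-X)x,(\rho I+X)x)$. Such a pair operator commutes exactly when $x$ and $Xx$ do. Its Jordan product is $\rho^2x\circ x-Xx\circ Xx$.

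(a) Let $\rho>1$. By the second part of Lemma 3.1, there are $C,\delta>0$ such that

$$\rho^2\|x\|^2-\|\mathcal Xx\|^2+C\|T_\varphi x\|^2\ge\delta\|x\|^2$$

for all $x\in\mathcal H$ and all $\varphi$. The net argument of Theorem 3.2 gives the P-property w.h.p. For $\rho<1$, apply Lemma 3.2 with $z\in(\rho,1)$. The resulting pair operator commutes, and its Jordan product has blocks $(\rho^2-z^2)\theta_ie^{(i)}+o(1)$.

(b) We first show that

$$\rho_*=\min_{p,s>0}\max\Big\{k+\frac1s,\ \sqrt{k^2+\frac kp}\Big\},\qquad k=\frac{p+s}2. \tag{11}$$

With $w=p/s$, the two terms are $k+\frac{1+w}{2k}$ and $\big(k^2+\frac{1+w}{2w}\big)^{1/2}$. For $w\le\frac13$, they meet at $k^2=\frac{w(1+w)}{2(1-2w)}$. The first is decreasing up to this point, and the second is increasing. Their common value is the expression defining $\rho_*$. For $w>\frac13$, the first term is at least $\sqrt{2(1+w)}$, which exceeds the value $\sqrt{8/3}$ obtained at $w=\frac13$. This proves (11).

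**Case 1:** $\rho>\rho_*$. Take minimizing $p,s$ in (11). Put $t=\sqrt{1+1/(kp)}$ and $\beta=(t-1)/(t+1)\in(0,1)$. For $x\in\mathcal H$ and $y=(\rho+\mathcal X)x$, consider the admissible form

$$Q(x)=\rho^2\|x\|^2-\|\mathcal Xx\|^2-\beta\langle y,Jy\rangle .$$

Let $u=-\big((1-\beta)y^\perp+(1+\beta)Ey\big)/(2\rho)$ and $v=x+u$. Substitution gives

$$\frac{Q(x)}{2\rho}=\langle x,y\rangle+2\langle u,y\rangle+\rho(1+t)\|u^\perp\|^2+\rho(1+1/t)\|Eu\|^2 .$$

Use (6) with $\mu=\rho$, together with

$$2\langle v,B\rangle\ge-\|v\|^2/s-s\|B\|^2,\qquad -2\langle u,B'\rangle\ge-\|u^\perp\|^2/p-p\|B'\|^2 .$$

Here $\|B\|^2=\|B'\|^2=\frac12(\|u\|^2+\|v\|^2)$, so

$$\frac{Q(x)}{2\rho}\ge\Big(\rho-k-\frac1s\Big)\|v\|^2+\Big(\rho t-k-\frac1p\Big)\|u^\perp\|^2+\Big(\frac\rho t-k\Big)\|Eu\|^2 .$$

All three coefficients are positive by (11). By Lemma 2.1(a), the matrix version of $Q$ is positive definite w.h.p.

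For any $\Gamma$, let $D$ equal $I$ on the blocks in $\Gamma$ and $-I$ on the others. The form $Q_{\Gamma,\beta,\beta}$ of $M$, evaluated at $(\rho I-X)x$, equals $Q(x)$ with $X$ replaced by $DX$. Since $DX$ has the same law as $X$, Lemma 3.3(a) applies w.h.p.

**Case 2:** $1\le\rho<\rho_*$. Take the crossing vector of Lemma 3.5 for $\mu=\rho$, and put $x'=(\rho-\mathcal X)x=2\rho x-y$. We claim that $\langle x',\Omega\rangle>0$ and $\langle x',y\rangle<0$. For $\rho=1$ this follows at once from Lemma 3.5(b).

For $\rho>1$, put $k=(s-p)/2>0$. Then $\rho=k+1/s$ and $Y=\rho+k$. Thus $\langle x',\Omega\rangle=1/s>0$, and

$$\langle x',y\rangle=2\rho\langle x,y\rangle-2Y^2=-\frac{2Y}{1-pY}\big(k+p(\rho^2-k^2)\big).$$

This is negative if $p\ge0$. If $p<0$ and it were nonnegative, then $\rho^2\ge k^2+k/|p|$ with $k=(s+|p|)/2$. By (11), this would give $\rho\ge\rho_*$. The claim follows.

As in Case 2 of Theorem 3.3, a small perturbation of $x$ makes $(x',y)$ satisfy (8). Lemmas 2.1 and 3.3(b) then show that the GUS property fails w.h.p.

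**Case 3:** $\rho<1$. The P-property fails w.h.p. by (a), and hence so does the GUS property. □

**Remark 4.1.** For one cone, the P-property of $M$ implies the nonsingularity condition in [9, Theorem 4.3]. Indeed, suppose that $(A-I+2V)x=0$, with $V$ and $x$ as in Definition 3.1(b). Then $(A-I)x=-2Vx$ and $(A+I)x=2(I-V)x$ operator commute, and their Jordan product lies in $-\mathcal K$. Hence $x=0$. The matrix $A+I-2V$ is treated in the same way.

In the Gaussian model, this condition therefore holds w.h.p. once the limit of $\sigma_{\min}(A)$ exceeds $\frac12$. Unique solvability has the larger threshold $\rho_*/2\approx0.813$. For this model, the constant $1$ in the hypothesis $\|Ax\|\ge\|x\|$ can thus be replaced by any number above $\rho_*/2$, and by no number below it.
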